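# Heavy Hitters of a Streaming Classifier: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahankali and Woodruff (NeurIPS 2021) state that sketched online gradient descent solves the $\ell_2$ point query and heavy hitters problems for the optimal regularized linear classifier, in whatever order the examples arrive. We show that this is false: on a stream of two constant blocks, the averaged iterate is zero and the optimum is not. We then give a short, elementary proof that the same algorithm succeeds on all but an $e^{-\sqrt T}$ fraction of the orders of any $T$ examples, with better parameters than were claimed. The proof telescopes one identity in two ways and uses no duality. For worst-case order we change the algorithm and obtain their heavy hitters theorem for low-rank tensors and polynomial kernels at full strength, with no lower bound on $T$. For vector inputs, the space of this second algorithm grows like $\varepsilon^{-4}$ rather than $\varepsilon^{-2}$.

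## 1 Introduction

A stream presents examples $(x_t,y_t)\in\mathbb R^d\times\{-1,1\}$ for $t\in[T]$. Given a loss $\ell$ and a parameter $\lambda>0$, the optimal classifier is

$$w_*=\operatorname*{argmin}_{w\in\mathbb R^d}\ \frac1T\sum_{t=1}^T\ell(y_t\langle w,x_t\rangle)+\frac\lambda2\|w\|_2^2 .$$

The task is to find the large weights of $w_*$ in one pass, with far less memory than it takes to store $w_*$. Fix $\varepsilon,\delta\in(0,1)$.

**Problem 1** ($\ell_2$ Point Query). *Given $i\in[d]$, estimate $w_{*,i}$ to within $\varepsilon\|w_*\|_2$. The $\ell_1$ version allows error $\varepsilon\|w_*\|_1$.*

**Problem 2** ($\ell_2$ Heavy Hitters). *List $O(\varepsilon^{-2})$ indices, including every $i$ with $|w_{*,i}|\ge\varepsilon\|w_*\|_2$.*

Suppose that $\ell$ is convex, $\beta$-smooth and $H$-Lipschitz, that $\|x_t\|_2\le1$, and that $\|w_*\|_2\ge\tau$. Put

$$\kappa=\beta/\lambda,\qquad N=H/(\lambda\varepsilon\tau).$$

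The main result of Mahankali and Woodruff [1, Theorems 2.6 and 2.7] concerns Algorithm 1 below. It asserts that the averaged iterate is within $\varepsilon\|w_*\|_2$ of $w_*$ for every order of the stream, so that a standard sketch of this iterate solves both problems.

### 1.1 Our Contributions

**The statement needs a correction.** The assertion for every order cannot be proved, because it is false (Proposition 2.7). The same example refutes [1, Theorems 3.2 and 3.3]. On a sorted stream, gradient descent follows the optimum of the current block, and the average of these optima need not be near $w_*$.

**A short proof for almost every order.** Theorems 2.3 and 2.4 prove the corrected statement for the unchanged algorithm.

| | Claimed in [1] | Proved here |
|---|---|---|
| Orders | all | all but an $e^{-\sqrt T}$ fraction |
| Rows of the projection | $O(\max(\kappa^2,\kappa^3)\,\varepsilon^{-2}\log(dT/\delta))$ | $O(\kappa^2\varepsilon^{-2}\log(T/\delta))$ |
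| Sufficient length $T$ | $O(\max(1,\kappa^4)N^4)$ | $O(\kappa^2N^4+N^2)$ |

The argument outlined in [1] introduces the minimizer of a sketched objective, compares it with $w_*$ by a primal–dual argument, and then passes to the iterates through regret bounds. We compare the iterates with $w_*$ directly, so neither the sketched minimizer nor a dual problem is needed. Apart from the sketches that the algorithm calls, the only outside tool is Hoeffding's lemma. Corrected forms of the other two point query theorems follow in a few lines (Section 3).

**Worst-case order, tensors and kernels.** Theorem 4.4 of [1] asserts that some algorithm finds the heavy hitters for tensor inputs of order $p$, using resources polynomial in $p$. Its derivation there uses the false theorem, but its statement is true. Section 4 proves it for every order by sampling. We do not obtain the exact resource bounds of [1, Theorem 2.7] in worst-case order, and we leave open whether another algorithm attains them.

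### 1.2 Related work

**Sketched classifiers.** Tai, Sharan, Bailis and Valiant [2] introduced the problem and proved an $\ell_1$ guarantee in random order. They expected that some assumption on the order was needed, and our example confirms this for the algorithms of [1]. Algorithm 1 and the estimators of Section 3 are due to [1]. In the batch setting, Zhang et al. [3] recover $w_*$ from the loss derivatives of a projected problem; see also [4]. Section 4 uses their recovery map. Both papers argue by duality, and their guarantees involve the rank or spectrum of the data. We know of no earlier correction or simplification of [1].

**Gradient descent in random order.** Shamir [5] and Sherman, Koren and Mansour [6] analyze a single unsketched pass in random order. The ingredients that we combine are classical. The two telescoping sums are those of Polyak and Juditsky [7] and Zinkevich [8], and inequality (1) is co-coercivity in one dimension. Lemma 2.5 joins Serfling's martingale for sampling without replacement [9] to a quadratic offset, as used by Rakhlin and Sridharan [10].

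**Sampling and tensor sketches.** Uniform sampling for regularized losses is studied in [11]. We pair it with the control variate of Johnson and Zhang [12]. The recursive tensor projection is due to Ahle et al. [13]. Decoding a heavy index bit by bit within a hash bucket is standard; see [14], and [15] for sums of outer products.

### 1.3 Preliminaries

**Definition 1.1** (Running Assumptions). *The loss $\ell$ is convex, $\beta$-smooth and $H$-Lipschitz, every example has $\|x_t\|_2\le1$, and $\|w_*\|_2\ge\tau>0$.*

Unmarked norms are Euclidean. A bar or "avg" denotes an average, over $t\in[T]$ unless indicated otherwise. Logarithms in resource bounds are at least 1. Space is counted in words, and reading a nonzero entry of a sketching matrix takes unit time. The stream is independent of the algorithm's random choices.

We replace $x_t$ by $y_tx_t$ and set $\phi=\ell'/\lambda$ and $B=H/\lambda$. Then $\phi$ is nondecreasing and $\kappa$-Lipschitz, and $|\phi|\le B$. The optimality condition reads

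$$w_*=-\operatorname{avg}a_tx_t,\qquad a_t=\phi(\langle w_*,x_t\rangle).$$

In particular $\|w_*\|\le B$ and $N\ge1$. In these units the step size of [1] is $\eta_t=c/\sqrt t$. We fix $c\in(0,1)$, and implied constants depend only on $c$.

We use two elementary facts. First, let $b=\phi(s+h+\zeta)-\phi(s)$ with $|\zeta|\le\xi$. Then $b^2\le\kappa b(h+\zeta)$ and $\kappa b\zeta\le(b^2+\kappa^2\xi^2)/2$, so

$$b^2\le2\kappa\,bh+\kappa^2\xi^2.\tag{1}$$

Second, $1/\eta_t$ is increasing. Summation by parts therefore gives, for scalars or vectors with $\|f_t\|\le F$ and any interval $I\subseteq[T]$,

$$\Big\|\sum_{t\in I}\frac{f_t-f_{t+1}}{\eta_t}\Big\|\le\frac{2F}{\eta_T}=O(F\sqrt T).\tag{2}$$

## 2 $\ell_2$ Point Query and Heavy Hitters

Call a matrix $R$ *$\alpha$-accurate* on a set $V$ if $|\langle Ra,Rb\rangle-\langle a,b\rangle|\le\alpha\|a\|\|b\|$ for all $a,b\in V$. For $\alpha\le1$ this implies $\|Ra\|\le2\|a\|$ on $V$. The zero map is 1-accurate, so no rows are needed when $\alpha=1$. We state the sparse Johnson–Lindenstrauss (JL) theorem in the form given by polarization and a union bound.

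**Theorem 2.1** (Sparse JL Matrices [16]). *For $\alpha\in(0,1)$ there is a random matrix with $O(\alpha^{-2}\log(n/\delta))$ rows that is $\alpha$-accurate on any fixed set of $n$ vectors with probability at least $1-\delta$. Each column has norm 1 and $O(\alpha^{-1}\log(n/\delta))$ nonzero entries.*

**Theorem 2.2** (Turnstile Sketches [17, 18]). *There are random linear maps $A$ with the following guarantees for each fixed nonzero $v\in\mathbb R^d$.*

*(a) CountSketch estimates a given $v_i$ from $Av$ to within $\varepsilon\|v\|$, with failure probability $\delta$. It uses $O(\varepsilon^{-2}\log(1/\delta))$ space, and $O(\log(1/\delta))$ time per coordinate update or query.*

*(b) ExpanderSketch lists $O(\varepsilon^{-2})$ indices, including all $i$ with $|v_i|\ge\varepsilon\|v\|$, with failure probability $1/\mathrm{poly}(d)$. It uses $O(\varepsilon^{-2}\log d)$ space, $O(\log d)$ time per coordinate update, and $O(\varepsilon^{-2}\mathrm{poly}(\log d))$ query time.*

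> **Algorithm 1** (from [1]). Draw independent matrices $R$ and $A$. Set $u_1=0$ and
> $$z_t=Ru_t,\qquad g_t=\phi(\langle z_t,Rx_t\rangle),\qquad u_{t+1}=(1-\eta_t)u_t-\eta_tg_tx_t.$$
> Store only $z_t$, $Au_t$ and the running sum of the $Au_t$, updating them by linearity. Answer queries by decoding $A\bar u$.

**Theorem 2.3** (The Average Approximates $w_*$). *Under Definition 1.1, let any $T\ge C(\kappa^2N^4+N^2)$ examples arrive in uniformly random order, where $C$ is a large constant. Let $R$ be a sparse JL matrix with $O(\kappa^2\varepsilon^{-2}\log(T/\delta))$ rows. Then $\|\bar u-w_*\|\le\varepsilon\|w_*\|$ with probability at least $1-\delta-e^{-\sqrt T}$.*

**Theorem 2.4** (Point Query and Heavy Hitters). *Under the same hypotheses, with larger constants, Algorithm 1 solves Problems 1 and 2 as follows. Here $\Lambda=\log(T/\delta)$.*

| | Point query | Heavy hitters |
|---|---|---|
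| Space | $O(\varepsilon^{-2}(\kappa^2\Lambda+\log\frac1\delta))$ | $O(\varepsilon^{-2}(\kappa^2\Lambda+\log d))$ |
| Time per nonzero of $x_t$ | $O(\kappa\varepsilon^{-1}\Lambda+\log\frac1\delta)$ | $O(\kappa\varepsilon^{-1}\Lambda+\log d)$ |
| Query time | $O(\log\frac1\delta)$ | $O(\varepsilon^{-2}\mathrm{poly}(\log d))$ |
| Failure probability | $\delta+e^{-\sqrt T}$ | $\delta+e^{-\sqrt T}+1/\mathrm{poly}(d)$ |

The order of the stream enters the proof only through the next lemma.

**Lemma 2.5** (Random Order). *Let $v_1,\dots,v_T$ be a uniformly random ordering of vectors of norm at most $G$ that sum to zero. Let the vector $r_t$ be determined by the first $t-1$ items of the ordering. With probability at least $1-e^{-\sqrt T}$,*

$$-\sum_t\langle r_t,v_t\rangle\le\frac12\sum_t\|r_t\|^2+O(G^2\sqrt T).$$

*Proof.* Let $\mu_t$ be the mean of $v_t,\dots,v_T$, which is the expectation of $v_t$ given the past. Put $\Delta_t=v_t-\mu_t$. For $t<T$ we have $\mu_{t+1}=\mu_t-\Delta_t/(T-t)$, so

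$$\|\mu_t\|^2+2\langle\mu_t,\Delta_t\rangle=(T-t+1)\|\mu_t\|^2-(T-t)\|\mu_{t+1}\|^2+\frac{\|\Delta_t\|^2}{T-t}.$$

Call the left side $Q_t$. Since $\mu_1=0$ and $\Delta_T=0$, summing gives $\sum_{t\le T}Q_t\le4G^2(1+\ln T)$.

Put $h_t=r_t+4\mu_t$. We have $-\langle r_t,\mu_t\rangle\le\frac14\|r_t\|^2+\|\mu_t\|^2$ and $\|h_t\|^2\le20(\frac14\|r_t\|^2+\|\mu_t\|^2)$. Hence

$$\begin{aligned}-\langle r_t,v_t\rangle-\tfrac12\|r_t\|^2&\le2Q_t-\langle h_t,\Delta_t\rangle-\tfrac14\|r_t\|^2-\|\mu_t\|^2\\&\le2Q_t+X_t,\qquad\text{where } X_t=-\langle h_t,\Delta_t\rangle-\tfrac1{20}\|h_t\|^2.\end{aligned}$$

Hoeffding's lemma says that a centered variable $Y$ with range of length $2a$ satisfies $\mathbb E e^{Y}\le e^{a^2/2}$. Given the past, $\langle h_t,\Delta_t\rangle$ is centered with range of length at most $2G\|h_t\|$. Thus $\exp(X_t/(10G^2))$ has conditional mean at most 1, and the product over $t$ has mean at most 1. By Markov's inequality, $\sum_tX_t\le10G^2\sqrt T$ except with probability $e^{-\sqrt T}$. ∎

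**Lemma 2.6** (Error of the Averages). *Fix any matrix $R$ such that $\|Rx_t\|\le\rho$ and $|\langle Rw_*,Rx_t\rangle-\langle w_*,x_t\rangle|\le\xi$ for all $t$. For all but an $e^{-\sqrt T}$ fraction of the orders,*

$$\|\bar u-w_*\|\le\kappa\xi+O\big(\sqrt\kappa\,\rho BT^{-1/4}+BT^{-1/2}\big),\qquad\|\bar z-Rw_*\|\le\sqrt\kappa\,\xi+O\big(\rho BT^{-1/4}\big).$$

*Proof.* Put $b_t=g_t-a_t$, $v_t=w_*+a_tx_t$ and $r_t=z_t-Rw_*$. Optimality says that $\sum_tv_t=0$, and the update says that

$$\frac{u_t-u_{t+1}}{\eta_t}=(u_t-w_*)+b_tx_t+v_t.\tag{3}$$

Both $u_t$ and $w_*$ lie in the convex hull of the points $\pm Bx_j$. Hence $\|u_t\|\le B$, and each of $r_t$, $Rv_t$ and $(r_t-r_{t+1})/\eta_t$ has norm at most $2\rho B$.

First, average (3). The $v_t$ cancel and (2) bounds the left side, so

$$\|\bar u-w_*\|\le\operatorname{avg}|b_t|+O(B/\sqrt T).\tag{4}$$

Second, apply $R$ to (3) and take the inner product with $r_t$:

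$$\frac{\|r_t\|^2-\|r_{t+1}\|^2+\|r_t-r_{t+1}\|^2}{2\eta_t}=\|r_t\|^2+b_t\langle r_t,Rx_t\rangle+\langle r_t,Rv_t\rangle.$$

By (2) and $\sum_t\eta_t=O(\sqrt T)$, the left side averages to $O(\rho^2B^2/\sqrt T)$. On the right, $\langle z_t,Rx_t\rangle$ is within $\xi$ of $\langle w_*,x_t\rangle+\langle r_t,Rx_t\rangle$. So (1) bounds the middle term below by $b_t^2/(2\kappa)-\kappa\xi^2/2$. Lemma 2.5, applied to the vectors $Rv_t$, bounds the sum of the last terms below. Together these give

$$\operatorname{avg}\|r_t\|^2+\frac1\kappa\operatorname{avg}b_t^2\le\kappa\xi^2+O(\rho^2B^2/\sqrt T).\tag{5}$$

Both claims follow from (4), (5) and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2.3.* Let $\alpha=\min(1,\varepsilon/(2\kappa))$. With probability at least $1-\delta$, the matrix $R$ is $\alpha$-accurate on $\{w_*,x_1,\dots,x_T\}$, a set that does not depend on the order. Apply Lemma 2.6 with $\rho=2$ and $\xi=\alpha\|w_*\|$. Then $\kappa\xi\le\varepsilon\|w_*\|/2$, and the bound on $T$ makes the remaining error at most $\varepsilon\tau/2$. ∎

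*Proof of Theorem 2.4.* Use Theorem 2.3 with $(\varepsilon/4,\delta/2)$ and Theorem 2.2 with $(\varepsilon/2,\delta/2)$. The vector $\bar u$ is independent of $A$, and $\|\bar u\|\le\frac54\|w_*\|$. A point query therefore has error at most $(\frac14+\frac58)\varepsilon\|w_*\|$. A heavy index of $w_*$ satisfies $|\bar u_i|\ge\frac34\varepsilon\|w_*\|\ge\frac\varepsilon2\|\bar u\|$, so it is listed. The costs are those of $R$ and $A$, with the usual lazy rescaling (Appendix A). ∎

We now show that some orders must be excluded.

**Proposition 2.7** (Failure in Worst-Case Order). *Fix any $c>0$, and let $\lambda=\beta=1$ and $\tau=1/13$. There is a loss such that, for every large $T$ divisible by 3 and every $i\in[d]$, some stream satisfying Definition 1.1 has the following properties. The optimum $w_*$ is a multiple of $e_i$, and Algorithm 1 gives $\bar u=0$ for every $R$ with unit columns.*

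*Proof.* Take the Huber loss, for which $\ell'(s)$ is $s-1$ clipped to $[-H,H]$. Let $x_t=s_te_i$, where $s_t=-1$ for $t\le T/3$ and $s_t=\sigma\in[0,\frac13]$ afterwards. Then $u_t=\omega_te_i$. Since $\|Re_i\|=1$, as long as no clipping occurs we have

$$\frac{\omega_t-\omega_{t+1}}{\eta_t}=(1+s_t^2)\big(\omega_t-f(s_t)\big),\qquad f(s)=\frac s{1+s^2}.\tag{6}$$

Once $t\ge c^2$, a step of (6) does not increase the distance to $f(s_t)$. So $|\omega_t|\le M$ for some $M\ge1$ depending only on $c$. Choosing $H=M+1$ rules out clipping.

Sum (6) over each block and use (2). This gives

$$\bar\omega=\tfrac13f(-1)+\tfrac23f(\sigma)+O(T^{-1/2}).$$

The main term is $-1/6$ at $\sigma=0$ and $1/30$ at $\sigma=1/3$. Since $\bar\omega$ is continuous in $\sigma$, it vanishes at some $\sigma$ when $T$ is large. On the other hand, the optimality condition gives

$$w_*=\frac{\operatorname{avg}s_t}{1+\operatorname{avg}s_t^2}\,e_i=\frac{2\sigma-1}{4+2\sigma^2}\,e_i,\qquad\|w_*\|\ge\frac3{38}>\tau.\qquad∎$$

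On these streams $\bar z=0$ and $A\bar u=0$. The estimate of $w_{*,i}$ is therefore zero, and its error is $\|w_*\|_2=\|w_*\|_1$. The heavy hitters decoder receives the same input for every $i$, so for some $i$ it succeeds with probability only $O(\varepsilon^{-2}/d)$. The sparse JL and incoherent matrices used in [1] have unit columns. Thus [1, Theorems 2.6, 2.7, 3.2 and 3.3] fail for every $\varepsilon<1$. A random shuffle produces the bad stream with probability at least $2^{-T}$, so the extra failure term in Theorem 2.3 cannot be dropped altogether.

**Remark** (Other Step Sizes). No predetermined schedule $\eta_t\in[0,1]$ repairs the approximation claim. Take $H=2$, let $s_t=s\in\{-1,0,1\}$ on the first third, and let $s_t=1$ afterwards. The margins stay in $[-1,2]$, so (6) holds and makes $\bar\omega$ an affine function of $s$ on these three values. The three optima are $\frac16,\frac25,\frac12$. Relative error $\varepsilon$ on all three forces $\frac45(1-\varepsilon)\le\frac23(1+\varepsilon)$, that is, $\varepsilon\ge1/11$.

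## 3 Deterministic $\ell_1$ Point Query and $\ell_2$ Point Query from One Sketch

The second algorithm of [1] omits $A$ and estimates $w_{*,i}$ by $\langle Re_i,\bar z\rangle$. A matrix is *$\alpha$-incoherent* if its columns are unit vectors whose pairwise inner products are at most $\alpha$ in absolute value. Such matrices with $O(\alpha^{-2}\log d)$ rows can be constructed deterministically [19].

**Theorem 3.1** (Point Query from $\bar z$). *Assume Definition 1.1 and uniformly random order.*

*(a) Let $R$ be a sparse JL matrix with $O((1+\kappa)\varepsilon^{-2}\log(dT/\delta))$ rows, and let $T\ge CN^4$. Then $\|R^{\top}\bar z-w_*\|_\infty\le\varepsilon\|w_*\|_2$ with probability at least $1-\delta-e^{-\sqrt T}$.*

*(b) Suppose that $\|x_t\|_1\le\gamma$ and $\|w_*\|_1\ge\theta$. Let $R$ be an incoherent matrix with $O((1+\kappa\gamma^2)\varepsilon^{-2}\log d)$ rows, and let $T\ge C\big(B(1+\sqrt\varepsilon\gamma)/(\varepsilon\theta)\big)^4$. Then $\|R^{\top}\bar z-w_*\|_\infty\le\varepsilon\|w_*\|_1$ with probability at least $1-e^{-\sqrt T}$.*

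*Proof.* Since $R$ has unit columns, the error at $i$ is at most $\|\bar z-Rw_*\|+|\langle Re_i,Rw_*\rangle-w_{*,i}|$.

For (a), let $\alpha=\varepsilon/(2+2\sqrt\kappa)$, and make $R$ $\alpha$-accurate on $w_*$, the examples and the $e_i$. Lemma 2.6 bounds the error by $(1+\sqrt\kappa)\alpha\|w_*\|+O(BT^{-1/4})$.

For (b), let $\alpha=\varepsilon/(2+2\gamma\sqrt\kappa)$. Expanding in coordinates gives $|\langle Ra,Rb\rangle-\langle a,b\rangle|\le\alpha\|a\|_1\|b\|_1$ for all $a,b$. So Lemma 2.6 applies with $\rho=1+\sqrt\varepsilon\gamma$ and $\xi=\alpha\gamma\|w_*\|_1$. It bounds the error by $(1+\gamma\sqrt\kappa)\alpha\|w_*\|_1+O(\rho BT^{-1/4})$. ∎

## 4 Tensor and Kernel Classification in Worst-Case Order

Now let $x_t\in\mathbb R^{d^p}$ be given as $\sum_{i=1}^kx_t^{(i,1)}\otimes\cdots\otimes x_t^{(i,p)}$. Its *input size* is $\sum_{i,j}\mathrm{nnz}(x_t^{(i,j)})$, counted as at least 1. Vectors are the case $p=1$, and the polynomial kernel is the case of a tensor power. Appendix B proves the following facts about linear sketches.

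**Lemma 4.1** (Tensor Sketches). *Each of the following random linear maps on $\mathbb R^{d^p}$ exists, and can be applied in time equal to the input size times a polynomial of the stated form.*

*(a) A map $R$ using $\mathrm{poly}(\alpha^{-1}p\log(dn/\delta))$ space that is $\alpha$-accurate on any fixed set of $n$ tensors with probability at least $1-\delta$.*

*(b) A map $A$ with $\mathrm{poly}(\varepsilon^{-1}p\log(d/\delta))$ space and query time that solves $\ell_2$ point query and heavy hitters for any fixed nonzero tensor with probability at least $1-\delta$.*

Sampling removes all dependence on the order. To make its error proportional to $\|w_*\|$, we treat the gradient at the origin exactly. Put $q=\phi(0)\bar x$ and $\psi=\phi-\phi(0)$. For a sample $\tilde x_1,\dots,\tilde x_m$, define

$$W(w)=-q-\operatorname{avg}_j\psi(\langle w,\tilde x_j\rangle)\,\tilde x_j,\qquad U(z)=-q-\operatorname{avg}_j\psi(\langle z,R\tilde x_j\rangle)\,\tilde x_j.$$

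The maps $w-W(w)$ and $z-RU(z)$ are gradients of 1-strongly convex functions. Let $\tilde w$ and $\tilde z$ be their unique zeros.

> **Algorithm 2.** Draw independent maps $R$ and $A$, and keep $m=\lceil C\kappa^2\varepsilon^{-2}\log(3/\delta)\rceil$ slots. On example $t$:
>
> 1. Add $(Rx_t,Ax_t)$ to a running sum, which determines $(Rq,Aq)$.
> 2. Overwrite each slot independently by $(Rx_t,Ax_t)$ with probability $1/t$.
> 3. Starting from $z=0$, repeat $z\leftarrow z-(z-RU(z))/(1+4\kappa)$ for $O((1+\kappa)\log((2+\kappa)/\varepsilon))$ steps. Store $AU(z)$.
>
> Answer queries by decoding $AU(z)$.

The slots hold sketches of independent uniform samples of the examples. Both $RU(z)$ and $AU(z)$ are linear combinations of stored vectors.

**Theorem 4.2** (Heavy Hitters in Every Order). *Under Definition 1.1, for every $T$ and every order, Algorithm 2 solves Problems 1 and 2 with probability at least $1-\delta$. Its space, and its update time per unit of input size, are $\mathrm{poly}(\varepsilon^{-1}p(1+\kappa)\log(d/\delta))$. Its query time is $\mathrm{poly}(\varepsilon^{-1}p\log(d/\delta))$.*

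This contains [1, Theorem 4.4] and the algorithmic conclusion of [1, Theorem 4.2]. The proof again rests on (1).

**Lemma 4.3** (Batch Setting). *If $|\langle R\tilde w,R\tilde x_j\rangle-\langle\tilde w,\tilde x_j\rangle|\le\xi$ for all $j$, then*

$$\|U(\tilde z)-\tilde w\|^2+2\kappa\|\tilde z-R\tilde w\|^2\le\kappa^2\xi^2.$$

*Proof.* Put $b_j=\psi(\langle\tilde z,R\tilde x_j\rangle)-\psi(\langle\tilde w,\tilde x_j\rangle)$ and $r=\tilde z-R\tilde w$. Then $U(\tilde z)-\tilde w=-\operatorname{avg}_jb_j\tilde x_j$, and applying $R$ gives $r=-\operatorname{avg}_jb_jR\tilde x_j$. Averaging (1) with $h=\langle r,R\tilde x_j\rangle$ yields

$$\|U(\tilde z)-\tilde w\|^2\le\operatorname{avg}_jb_j^2\le-2\kappa\|r\|^2+\kappa^2\xi^2.\qquad∎$$

Taking the whole dataset as the sample gives $\tilde w=w_*$, so these lines also prove the batch theorem [1, Theorem 2.2].

*Proof of Theorem 4.2.* Put $\varepsilon_0=\varepsilon/20$. We bound three errors.

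*Sampling.* The vector $W(w_*)$ has mean $w_*$. Up to a fixed shift, it is an average of $m$ independent vectors of norm at most $\kappa\|w_*\|$. Hence $\|w_*-W(w_*)\|$ has mean at most $\kappa\|w_*\|/\sqrt m$, and changing one sample changes it by at most $D=2\kappa\|w_*\|/m$. By McDiarmid's inequality, it exceeds its mean by $s$ with probability at most $\exp(-2s^2/(mD^2))$. Strong convexity now gives, with probability at least $1-\delta/3$,

$$\|\tilde w-w_*\|\le\|w_*-W(w_*)\|\le\varepsilon_0\|w_*\|.$$

*Projection.* Let $\alpha=\varepsilon_0/(1+\kappa)$. The set $\{\tilde w,\tilde x_1,\dots,\tilde x_m\}$ is independent of $R$, so we can make $R$ $\alpha$-accurate on it with probability at least $1-\delta/3$. Lemma 4.3 then gives $\|U(\tilde z)-\tilde w\|\le\varepsilon_0\|\tilde w\|$ and $\|\tilde z\|\le3\|\tilde w\|$.

*Optimization.* Since $\|R\tilde x_j\|\le2$, step 3 is gradient descent on a 1-strongly convex, $(1+4\kappa)$-smooth function. Each iteration multiplies $\|z-\tilde z\|$ by at most $1-1/(1+4\kappa)$. The map $U$ is $2\kappa$-Lipschitz, so at the end $\|U(z)-U(\tilde z)\|\le\varepsilon_0\|\tilde w\|$.

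Since $\|\tilde w\|\le2\|w_*\|$, the three errors total $\|U(z)-w_*\|\le\frac\varepsilon4\|w_*\|$. The vector $U(z)$ is independent of $A$. Apply Lemma 4.1(b) with $(\varepsilon/2,\delta/3)$ and finish as in Theorem 2.4. The algorithm stores $O(m)$ pairs of sketches, and step 3 takes time polynomial in their total size. ∎

For $p=1$ we may use Theorems 2.1 and 2.2 in place of Lemma 4.1. Point query in worst-case order then takes $O\big((1+\kappa)^4\varepsilon^{-4}\log^2\frac{2+\kappa}{\varepsilon\delta}\big)$ space.

## A Lazy Rescaling

Let $\pi_t=\prod_{s<t}(1-\eta_s)$, $\Pi_t=\sum_{s\le t}\pi_s$ and $u_t'=u_t/\pi_t$. Define $u_1''=0$ and $u_{t+1}''=u_t''+\Pi_t(u_{t+1}'-u_t')$. By induction, $\sum_{s\le t}u_s=\Pi_tu_t'-u_t''$.

At step $t$, both $u_t'$ and $u_t''$ change by a multiple of $x_t$. We store their sketches and the two scalars. We buffer $Rx_t$ and $Ax_t$ as the coordinates of $x_t$ arrive, and apply the update once $g_t$ is known. This touches only the counters that $x_t$ affects. Any entry of $z_t$ or $A\bar u$ can be read in constant time.

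## B Proof of Lemma 4.1

**(a)** We follow the recursion of [13]. Since polynomial size suffices, a union bound can replace their moment analysis. Reduce each of the $p$ modes to dimension $r$. Then, $p-1$ times, merge two modes and reduce the resulting dimension $r^2$ to $r$. Use an independent JL matrix at each step.

For a fixed input, each step applies its matrix to at most $(d+r)^p$ fibers, and these are independent of that matrix. By Theorem 2.1, some $r=\mathrm{poly}(\alpha^{-1}p\log(dn/\delta))$ preserves the squared norms of all fibers at all steps to within $1\pm\alpha/(4p)$, except with probability $\delta/(2n^2)$. The composite then preserves the squared norm of the input to within $1\pm\alpha$. Apply this to the sums and differences of the normalized tensors in the set, and polarize.

A rank-one input stays rank one throughout. So the first $p$ steps act on its factors separately, in one pass, and the remaining steps take $\mathrm{poly}(p,r)$ time.

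**(b)** Pad $d$ to a power of two and identify indices with $\mathbb F_2^{\nu}$, where $\nu=p\log_2d$. Draw a uniformly random linear map $h:\mathbb F_2^\nu\to\mathbb F_2^l$, where $l=\lceil\log_2(4/\varepsilon^2)\rceil$. For each bucket $b$, position $j$ and bit $o$, let $P_{b,j,o}$ restrict a tensor to $\{i:h(i)=b,\ i_j=o\}$. Do this for $\lceil\log_2(2/(\varepsilon^2\delta))\rceil$ independent maps $h$.

The sketch of $v$ consists of $Sv$ and all the $SP_{b,j,o}v$, where $S$ is an independent map from part (a). Choose its size so that, with probability at least $1-\delta/2$, it is $\varepsilon/4$-accurate on $v$, these restrictions and all basis tensors.

*Updates.* For $a\in\mathbb F_2^\nu$, let $D_a$ multiply coordinate $i$ by $(-1)^{a\cdot i}$. On a rank-one tensor, this only changes signs within each factor. Each $P_{b,j,o}$ is a product of $l+1$ operators $(I\pm D_a)/2$, and hence a linear combination of $O(\varepsilon^{-2})$ operators $D_a$. Part (a) gives the update time.

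*Point queries.* For every $i$, the estimate $\langle Se_i,Sv\rangle$ is within $\varepsilon\|v\|/4$ of $v_i$.

*Heavy hitters.* From each bucket $b$, form the candidate whose $j$th bit is the $o$ maximizing $\|SP_{b,j,o}v\|$. Suppose $|v_i|\ge\varepsilon\|v\|$. The other coordinates in the bucket of $i$ have expected total squared mass at most $2^{-l}\|v\|^2\le v_i^2/4$. With probability at least $1/2$, this mass is at most $v_i^2/2$. In that case, at every position, the correct bit has squared sketch norm at least $\frac34v_i^2$ and the other bit has at most $\frac58v_i^2$, so the candidate is $i$.

There are at most $\varepsilon^{-2}$ heavy indices, so each has such a repetition except with total probability $\delta/2$. Return the $\lceil4/\varepsilon^2\rceil$ distinct candidates with the largest absolute estimates, or all candidates if there are fewer. A heavy index has absolute estimate at least $\frac34\varepsilon\|v\|$. Any index with so large an estimate has $|v_i|\ge\frac\varepsilon2\|v\|$, and there are at most $4/\varepsilon^2$ such indices. Hence every heavy index is returned. ∎
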